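# Uniformly convergent diagonal-plus-Toeplitz schemes for multi-dimensional Riesz space fractional diffusion equations with measurable coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Riesz space fractional diffusion equations of orders $\alpha_i\in(1,2]$ on a box, where the time derivative is multiplied by a coefficient $r(x,t)$ that is only measurable and lies between two positive constants. Neither nodal values nor cell averages of $r$ give a scheme that converges uniformly on this class. We prove that the Crank–Nicolson fractional centered difference scheme does converge uniformly, at an explicit algebraic rate in the $L^2$-norm, once its diagonal entries are replaced by suitable weighted averages of $r$. The weights come from local problems, which are independent of the data and are assumed to be solved exactly. The initial value lies in the domain of the spatial operator, and the source lies in $H^1(0,T;L^2)$. No periodicity, scale separation, small contrast or CFL condition is needed. In one dimension the exponent is independent of the contrast. The linear systems remain diagonal-plus-Toeplitz, with diagonal entries between the original bounds on $r$.

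**Keywords:** Riesz space fractional diffusion equations; Measurable coefficients; Diagonal-plus-Toeplitz systems; Numerical homogenization; Stability and convergence

## 1. Introduction

Fractional diffusion equations describe transport by long jumps, for instance that of solutes in heterogeneous aquifers [2]. On uniform grids, difference formulas such as the second- and fourth-order fractional centered differences (2FCD and 4FCD) [3, 4] produce dense Toeplitz matrices. Most fast solvers rely on this structure.

This paper concerns the Riesz space fractional diffusion equation

$$
\begin{cases}
r(x,t)\,\dfrac{\partial u}{\partial t}=\displaystyle\sum_{i=1}^dK_i\frac{\partial^{\alpha_i}u}{\partial|x_i|^{\alpha_i}}+f(x,t),&(x,t)\in Q=\Omega\times(0,T),\\[2mm]
u=0\ \text{ outside }\Omega,\qquad u(\cdot,0)=\psi,
\end{cases}\tag{1.1}
$$

where $\Omega=\prod_i(\check a_i,\hat a_i)$, $K_i>0$ and $1<\alpha_i\le2$. The coefficient belongs to

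$$
\mathcal C=\{r\text{ measurable on }Q:\ \check r\le r\le\hat r\},\qquad \check r>0,
$$

and $\kappa=\hat r/\check r$ is called the contrast.

Bai and Lu [5] and Zhang et al. [6] developed fast difference methods for (1.1). Recently, Huang, Qu, Hon and Lei [1] combined the Crank–Nicolson (CN) method with the 4FCD formula and gave a sine transform based preconditioner with mesh-independent spectral bounds. Their energy estimate and their spectral bounds use nothing about $r$ except $\check r$ and $\hat r$. Their truncation error bound, however, requires a smooth solution, which a rough coefficient does not generally produce. It is therefore natural to ask whether a scheme of the same form can converge at a rate that also depends on $r$ only through $\check r$ and $\hat r$.

Standard methods can converge arbitrarily slowly for rough coefficients [7]. For one-dimensional elliptic problems, the harmonic averages of Tikhonov and Samarskii [8] remove the difficulty. For (1.1) no fixed mean can do so, because fast oscillation in space selects the arithmetic mean of $r$, whereas fast oscillation in time selects the harmonic mean (Example 5.1).

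Numerical homogenization without scale separation usually changes the approximation space. Owhadi and Zhang [9] treated divergence-form parabolic equations through a global change of coordinates, under a Cordes-type condition. The localized bases of Målqvist and Peterseim [10] have been extended to space-time coefficients [11], to spectral fractional powers [12] and to nondivergence-form elliptic equations [13]. Such bases do not give Toeplitz matrices. Gallistl and Peterseim [14] compressed the method of [10] to a local effective coefficient, with an error controlled by an a posteriori quantity. We know of no a priori rate for (1.1) that is uniform on $\mathcal C$.

Our contributions are as follows.

- We construct, from local problems, a scalar effective coefficient that relates the local averages of $u_t$ and $ru_t$ for all admissible data at once (Theorem 3.1). The main tool is an interaction inequality (Lemma 3.3) that requires no regularity of $r$.

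- Let $\eta=\Delta t+\sum_ih_i^{\alpha_i}$ and $\eta\le\lambda\le T$. Suppose that the local problems are solved exactly, on patches of width $O(\lambda^{1/\alpha_i})$ and duration $O(\lambda)$. With $A$ denoting the spatial operator, we prove that the resulting CN-2FCD and CN-4FCD schemes satisfy
$$
\sup_{r\in\mathcal C}\ \max_m\|u(t_m)-U^m\|_{L^2}\le C\Big(\frac\eta\lambda\Big)^{\gamma/(2+4\gamma)}\big(\|A\psi\|_{L^2}+\|f\|_{H^1(0,T;L^2)}\big).
$$
With a bounded number of large patches, the rate is $\eta^{\gamma/(2+2\gamma)}$ (Corollary 4.1). The exponent $\gamma>0$ is explicit. For $d=1$ it can be taken as $1-1/\alpha_1$ at every contrast, while for $d\ge2$ it depends on $\kappa$.

- The diagonal entries stay in $[\check r,\hat r]$, so the preconditioner of [1] applies unchanged. As a by-product, the class $\mathcal C$ is closed under homogenization (Theorem 5.1).

Several earlier ideas enter the proof. Averaging against a solution of the Fokker–Planck equation is classical in periodic homogenization [15] and is related to Gyöngy's mimicking theorem [16]. For second-order operators, quotients of such solutions are known to be more regular than the solutions themselves [17]. Lemma 3.3 combines the general relative entropy inequality [18] with a form of the $L^2$ duality estimate of Pierre and Schmitt [19], in the spirit of interaction identities for conservation laws [20].

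Section 2 defines the scheme. Section 3 analyzes the effective coefficient, and Section 4 proves convergence. Section 5 discusses oscillating coefficients, and Section 6 concludes.

## 2. Fully-Discrete Scheme

Functions are real-valued and extended by zero outside their domains. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the spatial $L^2$ product and norm, and $\|\cdot\|_Q$ for the norm of $L^2(Q)$. Constants $C$ depend only on $\Omega,T,K_i,\alpha_i,\check r,\hat r$, and on the cut-off $\chi_*$ and the number $L$ fixed below.

With the unitary Fourier transform, let

$$
\Lambda(\xi)=\sum_iK_i|\xi_i|^{\alpha_i},\qquad \mathcal E(v)=\int_{\mathbb R^d}\Lambda|\hat v|^2\,d\xi,\qquad \nu=\sum_i\frac1{\alpha_i}.
$$

For open $\omega\subset\mathbb R^d$, let $V(\omega)$ be the closure of $C_c^\infty(\omega)$ under $(\mathcal E(v)+\|v\|^2)^{1/2}$. Let $A_\omega$ be the associated self-adjoint operator on $L^2(\omega)$. Put $A=A_\Omega$, $A_0=A_{\mathbb R^d}$ and $P_s=e^{-sA}$. The operator $A$ is positive definite with compact inverse, and (1.1) reads $ru_t+Au=f$.

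The semigroup $e^{-sA_0}$ is convolution with a probability density $p_s$, which is a product of one-dimensional symmetric stable densities. The killed semigroup has a symmetric kernel satisfying [21]

$$
0\le e^{-sA_\omega}(x,y)\le p_s(x-y).\tag{2.1}
$$

Each factor of $p_1$ is a mixture of centered Gaussians and hence decreases away from the origin. By scaling,

$$
s\mapsto s^\nu p_s(x)\ \text{ is nondecreasing for every }x.\tag{2.2}
$$

**Lemma 2.1.** *Let $\omega\times I\subset Q$ with $I=(t^-,t^+)$. Let $B\ge0$ be self-adjoint on $L^2(\omega)$, and put $W=H^1(I;L^2(\omega))\cap L^2(I;D(B))$. For $r\in\mathcal C$ and $H\in L^2(\omega\times I)$, the problem*

$$
rz_t+Bz=H,\qquad z(t^-)=0\tag{2.3}
$$

*has a unique solution in $W$, and*

$$
\check r\int_{t^-}^t\|z_t\|^2+\|B^{1/2}z(t)\|^2\le\frac1{\check r}\int_{t^-}^t\|H\|^2.\tag{2.4}
$$

*If $H\in H^1(I;L^2(\omega))$, then every $v\in W$ with $v(t^+)=0$ satisfies*

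$$
\int_I\langle z_t,-rv_t+Bv\rangle=\langle H(t^-),v(t^-)\rangle+\int_I\langle H_t,v\rangle.\tag{2.5}
$$

*Proof.* Testing with $2z_t$ gives (2.4), and the equation then bounds $Bz$ in $L^2$. These bounds are uniform on the convex set $\mathcal C$. Existence therefore follows from the constant-coefficient case by the method of continuity. For (2.5), substitute $rz_t=H-Bz$, use $\int_I(\langle Bz,v_t\rangle+\langle z_t,Bv\rangle)=0$, and integrate $-\langle H,v_t\rangle$ by parts. ∎

Throughout, we assume $\psi\in D(A)$ and $f\in H^1(0,T;L^2(\Omega))$, and we put

$$
F=f-A\psi,\qquad \mathcal N=\|A\psi\|+\|f\|_{H^1(0,T;L^2)}.
$$

The solution of (1.1) is $u=\psi+z$, where $z$ solves (2.3) on $Q$ with $B=A$ and $H=F$. Hence

$$
\|u_t\|_Q+\|Az\|_Q+\|F_t\|_Q+\sup_t\big(\mathcal E(z(t))^{1/2}+\|F(t)\|\big)\le C\mathcal N.\tag{2.6}
$$

**The grid.** Let $\Delta t=T/M$, $t_m=m\Delta t$ and $h_i=(\hat a_i-\check a_i)/(n_i+1)$, and recall that $\eta=\Delta t+\sum_ih_i^{\alpha_i}$. Let $\square_{\mathbf j}$ be the cell with sides $h_i$ centered at the interior node $x_{\mathbf j}$. We identify grid functions with functions that are constant on each $\square_{\mathbf j}$ and zero elsewhere. They form a subspace $X_h\subset L^2(\Omega)$, with orthogonal projection $\Pi$. Define

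$$
A_h=\sum_iK_ih_i^{-\alpha_i}\,\mathrm{Id}\otimes\mathsf S_i\otimes\mathrm{Id},\qquad \mathcal E_h(U)=\langle A_hU,U\rangle.
$$

Here $\mathsf S_i$ is an $n_i\times n_i$ symmetric Toeplitz matrix acting in direction $i$, whose generating function satisfies

$$
|2\sin(\vartheta/2)|^{\alpha_i}\le s_i(\vartheta)\le|\vartheta|^{\alpha_i},\qquad|\vartheta|\le\pi.\tag{2.7}
$$

The left side is the 2FCD symbol. The 4FCD symbol $(1+\frac{\alpha_i}6\sin^2\frac\vartheta2)|2\sin\frac\vartheta2|^{\alpha_i}$ also satisfies (2.7), by $\arcsin y\ge y+y^3/6$ on $[0,1]$ and Bernoulli's inequality.

**The local problems.** Choose parameters

$$
0<\delta\le\sigma\le\min\{\lambda,T\}.\tag{2.8}
$$

They set the averaging scale, the patch duration and the patch width, respectively. Fix $\chi_*\in C_c^\infty(-1,1)$ with $\sum_{n\in\mathbb Z}\chi_*(\cdot-n)^2=1$. For $k=(k_0,\dots,k_d)\in\mathbb Z^{d+1}$, put

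$$
\chi_k(x,t)=\chi_*\Big(\frac t\sigma-k_0\Big)\prod_{i=1}^d\chi_*\Big(\frac{x_i}{\lambda^{1/\alpha_i}}-k_i\Big).
$$

The patch $\omega_k\times I_k$ is the part of $Q$ on which all these arguments lie in $(-1,1)$. Empty patches are discarded. Write $I_k=(t_k^-,t_k^+)$, $A_k=A_{\omega_k}$ and $P_s^k=e^{-sA_k}$. On each patch, solve

$$
r\,\partial_t\theta_k+A_k\theta_k=1+\frac{t-t_k^-}\sigma,\qquad\theta_k(t_k^-)=0,\tag{2.9}
$$

and define

$$
E_k=\partial_t\theta_k,\qquad a_k=\frac{P_\delta^kE_k}{P_\delta^k(rE_k)},\qquad a=\sum_k\chi_k^2a_k.\tag{2.10}
$$

Where the denominator vanishes, set $a_k=1/\hat r$. Lemma 3.1 below shows that $E_k\ge0$. Thus $a_k$ is a weighted average of $1/r$, and $1/\hat r\le a\le1/\check r$.

**The scheme.** Let $D^m$ be the diagonal matrix with entries

$$
D^m_{\mathbf j}=\bigg(\frac1{\Delta t\,|\square_{\mathbf j}|}\int_{t_m}^{t_{m+1}}\!\!\int_{\square_{\mathbf j}}a\,dx\,dt\bigg)^{-1}\in[\check r,\hat r].\tag{2.11}
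$$

With $\partial U^m=(U^{m+1}-U^m)/\Delta t$, the scheme is

$$
D^m\,\partial U^m+A_h\frac{U^{m+1}+U^m}2=\Pi f(t_{m+1/2}),\qquad A_hU^0=\Pi A\psi.\tag{2.12}
$$

The matrices $D^m$ do not depend on $f$ or $\psi$. If $\eta\le\lambda$, then $D^m_{\mathbf j}$ depends on $r$ only in the region where $|x_i-x_{\mathbf j,i}|\le3\lambda^{1/\alpha_i}$ for all $i$ and $t_m-2\sigma\le t\le t_{m+1}$.

The following is the energy argument from the proof of [1, Theorem 2.2].

**Lemma 2.2 (Stability).** *If $D^m\partial e^m+A_h(e^{m+1}+e^m)/2=g^m$, then*

$$
\check r\sum_{m<n}\Delta t\,\|\partial e^m\|^2+\mathcal E_h(e^n)\le\mathcal E_h(e^0)+\frac1{\check r}\sum_{m<n}\Delta t\,\|g^m\|^2.
$$

*Proof.* Test with $2(e^{m+1}-e^m)$, apply Young's inequality, and sum over $m$. ∎

## 3. Effective Coefficient and Its Error Analysis

Both $u_t$ and $E_k$ solve an equation of the form $(rw)_t+Bw=S$. Each is as rough as $r$, but their quotient turns out to oscillate little at small scales. A weighted average calibrated on $E_k$ is therefore nearly correct for $u_t$.

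Fix $L\ge0$, with $L>0$ if $\nu\ge1$, and define

$$
b=2(1+\kappa L),\qquad\gamma=\log_b\frac{\int_L^bs^{-\nu}\,ds}{\int_L^{b/2}s^{-\nu}\,ds}.\tag{3.1}
$$

The quotient lies strictly between $1$ and $(b-L)/(b/2-L)\le b$, so $0<\gamma<1$. Three choices of $L$ are useful:

- If $d=1$, then $L=0$ gives $\gamma=1-1/\alpha_1$.
- In every dimension, $L=1/\kappa$ is admissible and gives $b=4$.
- If $\kappa>1$, then $L=1/(\kappa-1)$ gives $b=2L+4$, and $\gamma\to1$ as $\kappa\to1$.

In Lemmas 3.1–3.3 we fix a patch $\omega\times I$ and translate time so that $I=(0,t^+)$, where $t^+\le2\sigma$. We write $B=A_k$, $E=E_k$, $\theta=\theta_k$ and $\rho=rE$. Given $H\in H^1(I;L^2(\omega))$, let $z$ solve (2.3), and put

$$
w=z_t,\qquad g=H(0),\qquad S=H_t.
$$

The weight $E$ corresponds to $g=1$ and $S=1/\sigma$.

**Lemma 3.1.** *We have $E\ge0$. If $|g|\le c$ and $\sigma|S|\le c$ for a constant $c$, then $|w|\le cE$. In that case put $\varphi=w/E$, with $\varphi=0$ where $E=0$, and $q=\varphi^2E$. For every constant $\Theta\ge0$ and every $\zeta\in W$ with $\zeta\le\Theta$,*

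$$
\int_I\langle q,r\zeta_t-B\zeta\rangle\le\langle g^2,\Theta-\zeta(0)\rangle+\sigma\int_I\langle S^2,\Theta-\zeta\rangle.\tag{3.2}
$$

*Proof.* Replace $B$ by the bounded operator $B_\epsilon=(1-P^k_\epsilon)/\epsilon$, and mark the corresponding quantities by $\epsilon$. The difference $z_\epsilon-z$ solves (2.3) with operator $B_\epsilon$ and source $(B-B_\epsilon)z$, which tends to zero in $L^2$. By (2.4), $w_\epsilon\to w$ in $L^2(\omega\times I)$, and likewise $E_\epsilon\to E$.

The function $J_\epsilon=rw_\epsilon=H-B_\epsilon z_\epsilon$ belongs to $H^1(I;L^2)$ and satisfies

$$
\partial_tJ_\epsilon+\frac{J_\epsilon}{\epsilon r}=\frac1\epsilon P^k_\epsilon\Big(\frac{J_\epsilon}r\Big)+S,\qquad J_\epsilon(0)=g.
$$

An integrating factor and Picard iteration show that nonnegative data give a nonnegative solution. It follows that $\rho_\epsilon\ge e^{-2\sigma/(\epsilon\check r)}$ and $c\rho_\epsilon\pm J_\epsilon\ge0$. Letting $\epsilon\to0$ proves the first two claims. Also $q_\epsilon\to q$ in $L^2$, because $w^2/E$ is Lipschitz on the cone $|w|\le cE$.

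Differentiating $rq_\epsilon=J_\epsilon^2/\rho_\epsilon$ gives

$$
\begin{aligned}
\partial_t(rq_\epsilon)+B_\epsilon q_\epsilon
&=2\varphi_\epsilon S-\frac{\varphi_\epsilon^2}\sigma-\frac1\epsilon\int_\omega P^k_\epsilon(x,y)E_\epsilon(y)\big(\varphi_\epsilon(x)-\varphi_\epsilon(y)\big)^2dy\\
&\le\sigma S^2.
\end{aligned}
$$

Multiply by $\Theta-\zeta\ge0$ and integrate by parts in time. The initial value of $rq_\epsilon$ is $g^2$. The term at $t^+$ and the term $\Theta\langle q_\epsilon,B_\epsilon1\rangle$ are nonnegative and can be dropped. This gives (3.2) for $q_\epsilon$ and $B_\epsilon$. Since $B_\epsilon\zeta\to B\zeta$ in $L^2$, we may pass to the limit. ∎

The next lemma limits how strongly the weight can concentrate.

**Lemma 3.2.** *Let*

$$
\Theta(\ell)=\operatorname*{ess\,sup}_{t\in I}\ \sup_x\int_0^\ell(p_s*\rho(t))(x)\,ds.
$$

*Then $\Theta(\ell)\le C\sigma(\ell/\sigma)^\gamma$ for $0<\ell\le2\sigma$.*

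*Proof.* Along a subsequence, $\rho_\epsilon(t)\to\rho(t)$ in $L^2(\omega)$ for almost every $t$, and also for $t=0$ if we set $\rho(0)=1$ on $\omega$. Let $t'\le t$ be two such times. Fix $x$, write $y(s,t)=(p_s*\rho(t))(x)$, and take $0<\ell_0<\ell$. For $\tau\in[t',t]$, define

$$
s_-(\tau)=\ell_0+\frac{t-\tau}{\hat r},\qquad s_+(\tau)=\ell+\frac{t-\tau}{\check r},\qquad\zeta(\tau)=\int_{s_-}^{s_+}p_s(x-\cdot)\,ds.
$$

By (2.1) and the nonnegativity of $E_\epsilon$ and $\zeta$,

$$
\frac d{d\tau}\langle\rho_\epsilon,\zeta\rangle\le\Big\langle E_\epsilon,\ r\zeta_\tau-\frac{\zeta-p_\epsilon*\zeta}\epsilon\Big\rangle+\frac{s_+}\sigma.
$$

As $\epsilon\to0$, the second factor in the product converges in $L^2(\omega\times(t',t))$ to

$$
r\zeta_\tau-A_0\zeta=\Big(1-\frac r{\check r}\Big)p_{s_+}(x-\cdot)+\Big(\frac r{\hat r}-1\Big)p_{s_-}(x-\cdot)\le0.
$$

Integrate in $\tau$, let $\epsilon\to0$, and then let $\ell_0\to0$. Since $t-t'\le2\sigma$,

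$$
\int_0^\ell y(s,t)\,ds\le\int_{(t-t')/\hat r}^{\ell+(t-t')/\check r}y(s,t')\,ds+2\Big(\ell+\frac{t-t'}{\check r}\Big).\tag{3.3}
$$

Taking $t'=0$, where $y\le1$, yields

$$
\int_0^\ell y(s,t)\,ds\le3(\ell+t/\check r).\tag{3.4}
$$

If $t\le L\hat r\ell$, the right side of (3.4) is at most $2b\ell$. For almost every larger $t$ we may take $t'=t-L\hat r\ell$ in (3.3). By (2.2), $s^\nu y(s,t')$ is nondecreasing. Its mean with respect to $s^{-\nu}ds$ over $(L\ell,b\ell/2)$ is therefore at most its mean over $(L\ell,b\ell)$. By (3.1), this says

$$
\int_{L\ell}^{b\ell/2}y(s,t')\,ds\le b^{-\gamma}\int_{L\ell}^{b\ell}y(s,t')\,ds.
$$

Combining the two cases, we obtain

$$
\Theta(\ell)\le b^{-\gamma}\Theta(b\ell)+2b\ell\qquad(\ell>0).
$$

Choose $n\ge0$ with $2\sigma\le b^n\ell<2b\sigma$. By (3.4), $\Theta(b^n\ell)\le C\sigma$. Iterating $n$ times and using $\gamma<1$ gives

$$
\Theta(\ell)\le Cb^{-n\gamma}\sigma+2b\ell\sum_{j<n}b^{j(1-\gamma)}\le C\sigma(\ell/\sigma)^\gamma.\qquad∎
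$$

**Lemma 3.3 (Interaction inequality).** *If $g$ and $S$ are bounded, then*

$$
\int_I\iint P^k_{2\delta}(x,y)\,\rho(x)E(y)\big(\varphi(x)-\varphi(y)\big)^2\,dx\,dy\,dt\le\Theta(2\delta)\big(\|g\|^2+\sigma\|S\|_Q^2\big).\tag{3.5}
$$

*Consequently, for every $H\in H^1(I;L^2(\omega))$,*

$$
\|P^k_\delta w-a_kP^k_\delta(rw)\|_Q^2\le\frac{\hat r}{2\check r^2}\,\Theta(2\delta)\big(\|g\|^2+\sigma\|S\|_Q^2\big).\tag{3.6}
$$

*Proof.* Write $P=P^k_{2\delta}$, $G=\int_0^{2\delta}P^k_s\,ds$, $\Theta=\Theta(2\delta)$ and $J=rw$. The kernel of $G$ is symmetric and nonnegative, and $BG=1-P$.

We apply (3.2) to

$$
\zeta=G\rho=(1+t/\sigma)G1-(1-P)\theta.
$$

This function belongs to $W$, and $\zeta\le\Theta$ by (2.1). Moreover,

$$
\zeta(0)=G1,\qquad\zeta_t=\sigma^{-1}G1-(1-P)E,\qquad B\zeta=(1-P)\rho.
$$

Since $rqE=q\rho=wJ$, inequality (3.2) becomes

$$
\begin{aligned}
\int_I\big[\langle rq,PE\rangle+\langle q,P\rho\rangle-2\langle w,J\rangle\big]
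\le{}&\Theta\big(\|g\|^2+\sigma\|S\|_Q^2\big)-\langle g^2,G1\rangle\\
&-\int_I\big[\sigma\langle S^2,G\rho\rangle+\sigma^{-1}\langle rq,G1\rangle\big].
\end{aligned}\tag{3.7}
$$

Next, $J=H-Bz$ gives

$$
\langle GJ,J\rangle=\langle GH,H\rangle-2\langle(1-P)z,H\rangle+\|B^{1/2}(1-P)^{1/2}z\|^2.
$$

The right side is absolutely continuous and nonnegative. Its initial value is $\langle Gg,g\rangle$, and its derivative is $2\langle GS-(1-P)w,J\rangle$. Hence

$$
2\int_I\big[\langle w,J\rangle-\langle Pw,J\rangle\big]\le\langle Gg,g\rangle+2\int_I\langle GS,J\rangle.\tag{3.8}
$$

Add (3.7) and (3.8). The terms $\langle w,J\rangle$ cancel, and the left side becomes that of (3.5). The right side equals

$$
\begin{aligned}
\Theta\big(\|g\|^2+\sigma\|S\|_Q^2\big)&-\frac12\iint G(x,y)\big(g(x)-g(y)\big)^2\\
&-\frac1\sigma\int_I\iint G(x,y)\rho(y)\big(\sigma S(x)-\varphi(y)\big)^2.
\end{aligned}
$$

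Dropping the last two terms proves (3.5).

For (3.6), first let $g$ and $S$ be bounded. Fix $(x,t)$ and put $m=P^k_\delta\rho(x)$. If $m=0$, both $P^k_\delta w$ and $P^k_\delta(rw)$ vanish at $x$, because $|w|\le cE$. Otherwise, take expectations under the probability measure $m^{-1}P^k_\delta(x,y)\rho(y)\,dy$. Then

$$
a_k=\mathbb E(1/r),\qquad P^k_\delta w=m\,\mathbb E(\varphi/r),\qquad P^k_\delta(rw)=m\,\mathbb E\varphi.
$$

The function on the left of (3.6) is thus $m\operatorname{Cov}(1/r,\varphi)$. Its square is at most

$$
\frac{m^2}{\check r^2}\operatorname{Var}\varphi=\frac1{2\check r^2}\iint P^k_\delta(x,y)P^k_\delta(x,y')\rho(y)\rho(y')\big(\varphi(y)-\varphi(y')\big)^2dy\,dy'.
$$

Integrate in $x$ and $t$, and use the semigroup law, $\rho(y')\le\hat rE(y')$ and (3.5). This proves (3.6) for bounded data. The general case follows by truncating $g$ and $S$ and using (2.4). ∎

To join the patches we need two commutator bounds.

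**Lemma 3.4.** *Fix $t$. There are linear maps $\mathcal K_k:V(\omega_k)\to L^2(\Omega)$ such that $v\in D(A_k)$ implies $\chi_kv\in D(A)$ and $A(\chi_kv)=\chi_kA_kv+\mathcal K_kv$. For all $v_k\in V(\omega_k)$ and $y\in L^2(\Omega)$,*

$$
\Big\|\sum_k\mathcal K_kv_k\Big\|^2\le C\sum_k\big(\lambda^{-1}\mathcal E(v_k)+\lambda^{-2}\|v_k\|^2\big),\tag{3.9}
$$

$$
\sum_k\|\chi_kP_\delta y-P^k_\delta(\chi_ky)\|^2\le C\,\frac\delta\lambda\,\|y\|^2.\tag{3.10}
$$

*Proof.* For smooth compactly supported functions,

$$
A_0(\chi v)=\chi A_0v+vA_0\chi-2\Gamma(\chi,v).
$$

Here, with suitable constants $c_i>0$,

$$
\Gamma(\chi,v)(x)=\sum_ic_i\int_{\mathbb R}\frac{(\chi(x+se_i)-\chi(x))(v(x+se_i)-v(x))}{|s|^{1+\alpha_i}}\,ds,
$$

and the $i$-th term is read as $K_i\,\partial_i\chi\,\partial_iv$ when $\alpha_i=2$. We have $\int\Gamma(v,v)=\mathcal E(v)$. Define $\mathcal K_kv=vA_0\chi_k-2\Gamma(\chi_k,v)$ on $\Omega$.

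For $\lambda=1$, the map $x\mapsto(\chi_k(x,t))_k\in\ell^2$ is bounded together with its first and second derivatives. Scaling therefore gives

$$
\sum_k\Gamma(\chi_k,\chi_k)\le C\lambda^{-1},\qquad\sum_k|A_0\chi_k|^2\le C\lambda^{-2}.
$$

Now (3.9) follows from the Cauchy–Schwarz inequality.

By density, $\mathcal E(\chi_kv,\phi)=\mathcal E(v,\chi_k\phi)+\langle\mathcal K_kv,\phi\rangle$ for $v\in V(\omega_k)$ and $\phi\in C_c^\infty(\Omega)$. Since $\chi_k\phi\in C_c^\infty(\omega_k)$, the operator identity follows.

Finally, Duhamel's formula gives, for $g_k\in L^2(\omega_k)$,

$$
\sum_k\big(\chi_kP^k_\delta g_k-P_\delta(\chi_kg_k)\big)=\int_0^\delta P_{\delta-s}\sum_k\mathcal K_kP^k_sg_k\,ds.
$$

By (3.9), $\mathcal E(P^k_sg_k)\le\|g_k\|^2/s$ and $\delta\le\lambda$, its norm is at most $C(\delta/\lambda)^{1/2}(\sum_k\|g_k\|^2)^{1/2}$. Taking adjoints proves (3.10). ∎

**Theorem 3.1.** *Assume (2.8). For every $r\in\mathcal C$, $\psi\in D(A)$ and $f\in H^1(0,T;L^2(\Omega))$, the coefficient (2.10) satisfies*

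$$
\|P_\delta u_t-a\,P_\delta(ru_t)\|_Q\le C\Big[\Big(\frac\delta\sigma\Big)^{\gamma/2}+\Big(\frac\sigma\lambda\Big)^{1/2}\Big]\mathcal N.
$$

*Proof.* Put $w=u_t$. On each patch define $H_k$ by

$$
H_k(t_k^-)=\chi_k(\cdot,t_k^-)F(0),\qquad\partial_tH_k=\chi_kF_t+(\partial_t\chi_k)\,rw.
$$

Note that $\chi_k(\cdot,t_k^-)=0$ unless $t_k^-=0$. Let $w_k$ be the time derivative of the solution of (2.3) with $B=A_k$ and $H=H_k$. Since $\sum_k\chi_k^2=1$ and $\sum_k|\partial_t\chi_k|^2\le C\sigma^{-2}$, Lemmas 3.2 and 3.3 give

$$
\sum_k\|P^k_\delta w_k-a_kP^k_\delta(rw_k)\|_Q^2\le C\Big(\frac\delta\sigma\Big)^\gamma\big(\sigma\|F(0)\|^2+\sigma^2\|F_t\|_Q^2+\|w\|_Q^2\big).\tag{3.11}
$$

We compare $w_k$ with $\chi_kw$ by duality. Given $g_k\in L^2(\omega_k\times I_k)$, solve

$$
-r\,\partial_tv_k+A_kv_k=g_k,\qquad v_k(t_k^+)=0.
$$

Lemma 2.1, applied with time reversed, gives

$$
\int_{I_k}\mathcal E(v_k)\le C\sigma\|g_k\|_Q^2,\qquad\|v_k\|_Q^2\le C\sigma^2\|g_k\|_Q^2.
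$$

By Lemma 3.4, the zero extension of $\chi_kv_k$ is an admissible test function in (2.5) for the problem on $Q$. From this identity subtract (2.5) for the patch, with test function $v_k$. The definition of $H_k$ leaves

$$
\int_{I_k}\langle\chi_kw-w_k,g_k\rangle=-\int_{I_k}\langle w,\mathcal K_kv_k\rangle.
$$

Sum over $k$, apply (3.9) with $\sigma\le\lambda$, and choose $g_k=\chi_kw-w_k$. The result is

$$
\sum_k\|\chi_kw-w_k\|_Q^2\le C\,\frac\sigma\lambda\,\|w\|_Q^2.\tag{3.12}
$$

By (2.10) and convexity,

$$
\|P_\delta w-aP_\delta(rw)\|_Q^2\le\sum_k\|\chi_kP_\delta w-a_k\chi_kP_\delta(rw)\|_Q^2.
$$

By (3.10) and (3.12), we may replace $\chi_kP_\delta w$ with $P^k_\delta w_k$, and $\chi_kP_\delta(rw)$ with $P^k_\delta(rw_k)$. The squared errors sum to at most $C(\sigma/\lambda)\|w\|_Q^2$. Estimates (3.11) and (2.6) complete the proof. ∎

## 4. Convergence Analysis

The spatial discretization must be analyzed for $L^2$ data, so we compare resolvents instead of estimating pointwise truncation errors.

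**Lemma 4.1.** *Assume (2.7). For $U\in X_h$, $v\in V(\Omega)$ and $\mu\ge0$,*

$$
\|U\|^2\le C\mathcal E_h(U),\qquad\|v-\Pi v\|^2\le C\eta\,\mathcal E(v),\tag{4.1}
$$

$$
\|(\mu+A_h)^{-1}\Pi-(\mu+A)^{-1}\|_{L^2\to L^2}\le C\Big(\frac\eta{1+\mu}\Big)^{1/2}.\tag{4.2}
$$

*Proof.* Place the origin at a grid node. Let $\Lambda_h(\xi)=\sum_iK_ih_i^{-\alpha_i}s_i(h_i\xi_i)$ and

$$
\beta(\xi)=\prod_i\frac{\sin(h_i\xi_i/2)}{h_i\xi_i/2}.
$$

For $|\xi_i|\le\pi/h_i$ and $l\in\mathbb Z^d$, put $\xi^l=(\xi_i+2\pi l_i/h_i)_i$. Then $\sum_l\beta(\xi^l)^2=1$. By (2.7) and $\alpha_i\le2$,

$$
\Lambda(\xi^l)\beta(\xi^l)^2\le\Lambda_h(\xi)\le\Lambda(\xi^l).\tag{4.3}
$$

*From the grid to the continuum.* Let $\mathcal IU\in V(\Omega)$ be the multilinear interpolant of $U\in X_h$. Its Fourier transform at $\xi^l$ is $\beta(\xi^l)^2$ times the semi-discrete transform of $U$ at $\xi$. Thus (4.3) gives $\mathcal E(\mathcal IU)\le\mathcal E_h(U)$. The usual mass matrix bounds and (2.7) give

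$$
3^{-d/2}\|U\|\le\|\mathcal IU\|\le\|U\|,\qquad\|\mathcal IU-U\|^2\le C\sum_i\|U(\cdot+h_ie_i)-U\|^2\le C\eta\,\mathcal E_h(U).
$$

Since $A$ is positive definite, the first inequality in (4.1) follows.

*From the continuum to the grid.* Given $v\in V(\Omega)$, compress its argument about the center of $\Omega$ so that its support shrinks by the factor $n_i/(n_i+1)$ in direction $i$. The resulting function $v^\flat$ is supported in the union of the closed cells, and

$$
\|v^\flat\|\le\|v\|,\qquad\mathcal E(v^\flat)\le(1+C\max_ih_i)\,\mathcal E(v).
$$

The semi-discrete transform of $\Pi v^\flat$ is $\sum_l\beta(\xi^l)\widehat{v^\flat}(\xi^l)$. The Cauchy–Schwarz inequality and (4.3) yield

$$
\mathcal E_h(\Pi v^\flat)\le\mathcal E(v^\flat)\le(1+C\eta^{1/2})\,\mathcal E(v).
$$

Split $v=v_1+v_2$, where $\hat v_1$ is the restriction of $\hat v$ to $\prod_i[-1/h_i,1/h_i]$. Then

$$
\|v_2\|^2+\sum_ih_i^2\|\partial_iv_1\|^2\le C\eta\,\mathcal E(v).
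$$

The change of variables defining $v^\flat$ moves points of $\Omega$ by at most $h_i$ in direction $i$, so $\|v^\flat-v\|^2\le C\eta\,\mathcal E(v)$. The same splitting for $v^\flat$, with the Poincaré inequality on each cell, bounds $\Pi v^\flat-v^\flat$. Hence $\|\Pi v^\flat-v\|^2\le C\eta\,\mathcal E(v)$, which implies the second inequality in (4.1).

*Comparison of the resolvents.* For $g\in L^2(\Omega)$,

$$
\langle(\mu+A)^{-1}g,g\rangle=\max_{v\in V(\Omega)}\big\{2\langle g,v\rangle-\mathcal E(v)-\mu\|v\|^2\big\}.
$$

The analogous maximum over $X_h$ equals $\langle(\mu+A_h)^{-1}\Pi g,g\rangle$. Both maximizers have energy at most $C\|g\|^2/(1+\mu)$. Transfer each maximizer to the other problem by $v\mapsto\Pi v^\flat$ or $U\mapsto\mathcal IU$. Neither map increases the $L^2$-norm, so the bounds above show that the maxima differ by at most $C(\eta/(1+\mu))^{1/2}\|g\|^2$. Both operators in (4.2) are self-adjoint, and (4.2) follows. ∎

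**Lemma 4.2.** *For every $\delta>0$ there is a linear map $R:L^2(\Omega)\to X_h$ such that*

$$
\|Ry-P_\delta y\|\le C(\eta/\delta)^{1/2}\|y\|,\qquad\|A_hRy\|\le C\delta^{-1}\|y\|,
$$

*and, for $y\in D(A)$,*

$$
\|A_hRy-\Pi AP_\delta y\|\le C(\eta/\delta)^{1/2}\|Ay\|.
$$

*Proof.* Let $\mu_j=2^j\lambda_{\min}(A)$ for $j\ge0$, and let $y_j$ be the spectral component of $y$ in $[\mu_j,2\mu_j)$. Define

$$
V_j=(\mu_j+A_h)^{-1}\Pi(\mu_j+A)P_\delta y_j,\qquad Ry=\sum_jV_j.
$$

By (4.2),

$$
\|V_j-P_\delta y_j\|\le C(\eta\mu_j)^{1/2}e^{-\delta\mu_j}\|y_j\|.
$$

The definition of $V_j$ also gives

$$
A_hV_j-\Pi AP_\delta y_j=\mu_j\Pi(P_\delta y_j-V_j),\qquad\|A_hV_j\|\le3\mu_je^{-\delta\mu_j}\|y_j\|.
$$

Sum over $j$, using $\mu_j\|y_j\|\le\|Ay\|$ and $\sum_j(\delta\mu_j)^ce^{-\delta\mu_j}\le C$ for $c=\frac12$ and $c=1$. ∎

**Theorem 4.1 (Uniform convergence).** *Assume (2.7) and $\eta\le\delta\le\sigma\le\min\{\lambda,T\}$. For every $r\in\mathcal C$, $\psi\in D(A)$ and $f\in H^1(0,T;L^2(\Omega))$, the scheme (2.9)–(2.12) satisfies*

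$$
\max_{0\le m\le M}\|u(t_m)-U^m\|\le C\varepsilon\,\mathcal N,\qquad\varepsilon=\Big(\frac\eta\delta\Big)^{1/2}+\Big(\frac\delta\sigma\Big)^{\gamma/2}+\Big(\frac\sigma\lambda\Big)^{1/2}.
$$

*The constant $C$ depends on $r$ only through $\check r$ and $\hat r$.*

*Proof.* Let $z=u-\psi$, $w=u_t$ and $Z^m=U^m-U^0$. Then $Z^0=0$, and $Z$ satisfies the difference equation in (2.12) with $f$ replaced by $F$. We compare $Z^m$ with $V^m=V(t_m)$, where

$$
V(t)=Rz(t)+R'F(t),\qquad R'=A_h^{-1}\Pi(1-P_\delta).
$$

By (4.2) with $\mu=0$, and because $\varepsilon^2\ge\eta/\delta+\delta/T$,

$$
\|R'\|\le\delta+C\eta^{1/2}\le C\varepsilon^2\le C\varepsilon.\tag{4.4}
$$

Regard sequences indexed by $m$ as step functions of time. Let a bar denote averaging over the space-time cells $\square_{\mathbf j}\times(t_m,t_{m+1})$, which is an orthogonal projection in $L^2(Q)$. Write $X\approx X'$ if $\|X-X'\|_Q\le C\varepsilon\mathcal N$.

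Put $Y=P_\delta(rw)=P_\delta F-AP_\delta z$. By (2.6),

$$
\|Y_t\|_Q\le C\mathcal N/\delta,\qquad\int_0^T\mathcal E(Y)\le C\mathcal N^2/\delta.
$$

Since $\Delta t/\delta\le(\eta/\delta)^{1/2}$, these bounds and (4.1) imply $Y\approx\overline Y$. Using Lemma 4.2 with (4.4), and then Theorem 3.1, we find

$$
\partial V^m=\overline{V_t}\approx\overline{P_\delta w}\approx\overline{aY}\approx\overline a\,\overline Y.
$$

By (2.11), it follows that

$$
D^m\,\partial V^m\approx\overline Y.\tag{4.5}
$$

Lemma 4.2 also gives

$$
A_hV\approx\Pi(AP_\delta z+F-P_\delta F)=\Pi(F-Y),\qquad\|(A_hV)_t\|_Q\le C\mathcal N/\delta.
$$

The second bound lets us replace the endpoint values of $A_hV$ by its mean over each time step. Therefore

$$
A_h\frac{V^{m+1}+V^m}2\approx\overline F-\overline Y\approx\Pi F(t_{m+1/2})-\overline Y.\tag{4.6}
$$

Adding (4.5) and (4.6) shows that $e^m=V^m-Z^m$ satisfies the equation of Lemma 2.2 with $\sum_m\Delta t\,\|g^m\|^2\le C\varepsilon^2\mathcal N^2$. The initial error is $e^0=R'F(0)$, so (4.4) gives

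$$
\mathcal E_h(e^0)=\langle(1-P_\delta)F(0),R'F(0)\rangle\le C\varepsilon^2\mathcal N^2.
$$

Lemma 2.2 and (4.1) now give $\|e^m\|\le C\varepsilon\mathcal N$. Finally, at every time,

$$
\|z-V\|\le\delta^{1/2}\mathcal E(z)^{1/2}+\|P_\delta z-Rz\|+\|R'F\|\le C\varepsilon\mathcal N,
$$

and $\|\psi-U^0\|\le C\eta^{1/2}\|A\psi\|$ by (4.2). The triangle inequality completes the proof. ∎

**Corollary 4.1.** *Assume (2.7) and $\eta\le T$. The parameters can be chosen so that either of the following bounds holds for all $r\in\mathcal C$ and all data as in Theorem 4.1.*

*(i) For any prescribed $\lambda\in[\eta,T]$, the error is at most $C(\eta/\lambda)^{\gamma/(2+4\gamma)}\mathcal N$.*

*(ii) With a number of patches bounded independently of the mesh, the error is at most $C\eta^{\gamma/(2+2\gamma)}\mathcal N$.*

*Proof.* For (i), put $\varepsilon_0=(\eta/\lambda)^{\gamma/(2+4\gamma)}$, $\delta=\eta\varepsilon_0^{-2}$ and $\sigma=\lambda\varepsilon_0^2$. For (ii), put $\varepsilon_0=(\eta/T)^{\gamma/(2+2\gamma)}$, $\delta=\eta\varepsilon_0^{-2}$, $\sigma=T$ and $\lambda=T\varepsilon_0^{-2}$. In both cases $\delta/\sigma=\varepsilon_0^{2/\gamma}\le1$ and $\varepsilon=3\varepsilon_0$. ∎

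Taking $\lambda=(T\eta)^{1/2}$ in (i) gives an algebraic rate with patches that shrink to points. For $d=1$ and $L=0$, the exponent in (ii) is $(\alpha_1-1)/(4\alpha_1-2)$.

**Remark 4.1 (Preconditioning).** Each time step requires one solve with $D^m+\mathsf T$, where $\mathsf T=\frac{\Delta t}2A_h$. For the 4FCD formula with all $\alpha_i\in(1,2)$, the sine transform based matrix $\tau(\mathsf T)$ of [1] satisfies $\frac38\tau(\mathsf T)\le\mathsf T\le2\tau(\mathsf T)$ [1, Lemma 3.2]. Let $\bar r\in[\check r,\hat r]$. By (2.11), the eigenvalues of $(\bar r+\tau(\mathsf T))^{-1}(D^m+\mathsf T)$ lie in

$$
\big[\min\{1/\kappa,\,3/8\},\ \max\{\kappa,\,2\}\big],
$$

exactly as in [1, Theorem 3.1]. The conjugate gradient method thus retains its mesh-independent convergence rate.

**Remark 4.2 (Local problems).** The problems (2.9) must resolve the fine structure of $r$. They are mutually independent, at most $2^{d+1}$ of them overlap at any point, and they are solved once for all data. If the entries (2.11) are computed within $[\check r,\hat r]$ to absolute accuracy $\varepsilon'$, Lemma 2.2 shows that the discrete solution changes by at most $C\varepsilon'\mathcal N$.

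## 5. Oscillating Coefficients

The following example shows that the local problems cannot be replaced by sampling or by cellwise averaging, even for smooth coefficients.

**Example 5.1.** Let $\check r<\hat r$, $f=0$, $A\psi=\mu\psi$ and $\|\psi\|=1$. Fix any mesh. Consider any method that uses $r$ only through its values at the points $(x_{\mathbf j},t_m)$ and $(x_{\mathbf j},t_{m+1/2})$, and through the distribution of its values on each space-time cell. This includes the scheme of [1], as well as arithmetic, harmonic and geometric cell averaging. We show that for some smooth $r\in\mathcal C$, its error at time $T$ is at least

$$
c_0=\tfrac13\Big(e^{-2\mu T/(\check r+\hat r)}-e^{-\mu T/\sqrt{\check r\hat r}}\Big)>0.
$$

Let $g(y)=\check r+(\hat r-\check r)\sin^2\pi y$, and define

$$
r_0=g(2t/\Delta t),\qquad r_n=g\big(2n(x_1-\check a_1)/h_1\big)\quad(n\ge1).
$$

All these coefficients equal $\check r$ at the sampling points and have the same distribution on every cell. The method therefore returns the same output for all of them.

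Since $\int_0^1dy/g(y)=(\check r\hat r)^{-1/2}$, the solution for $r_0$ satisfies $u_0(T)=e^{-\mu T/\sqrt{\check r\hat r}}\psi$. For $n\ge1$, the solutions $u_n$ are precompact in $C([0,T];L^2)$ by (2.6), and

$$
r_n(u_n(t)-\psi)+A\int_0^tu_n=0.
$$

As $r_n\rightharpoonup(\check r+\hat r)/2$ weakly-$*$, passing to the limit gives $u_n(T)\to e^{-2\mu T/(\check r+\hat r)}\psi$. Hence $\|u_n(T)-u_0(T)\|\ge2c_0$ for large $n$, and one of the two errors is at least $c_0$.

The limit in this example is again an equation of the form (1.1). Theorem 3.1 shows that this always happens. Compactness results of this type are classical for second-order parabolic operators [22].

**Theorem 5.1.** *Every sequence $r_n\in\mathcal C$ has a subsequence and a coefficient $r_\infty\in\mathcal C$ with the following property. For all $\psi\in D(A)$ and $f\in H^1(0,T;L^2(\Omega))$, the solutions $u_n$ converge in $C([0,T];L^2(\Omega))$ to the solution of (1.1) with coefficient $r_\infty$.*

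*Proof.* Let $a_{n,j}$ be the coefficient (2.10) for $r_n$ with $(\delta,\sigma,\lambda)=(T/j,T,jT)$. Choose a subsequence along which $a_{n,j}\rightharpoonup a^{(j)}$ weakly-$*$ for every $j$. Let $a_\infty$ be a weak-$*$ cluster point of $(a^{(j)})$, and put $r_\infty=1/a_\infty\in\mathcal C$.

Fix the data. By (2.6), $(u_n)$ is bounded in $W$ and precompact in $C([0,T];L^2)$. Let $u$ be a limit point. For fixed $\delta$, the functions $P_\delta(r_n\partial_tu_n)=P_\delta f-AP_\delta u_n$ converge strongly along the corresponding subsequence. Theorem 3.1 and weak lower semicontinuity give

$$
\|P_{T/j}u_t-a^{(j)}P_{T/j}(f-Au)\|_Q\le Cj^{-\gamma/2}\mathcal N.
$$

Letting $j\to\infty$ along the subsequence that defines $a_\infty$ yields $u_t=a_\infty(f-Au)$. Since $u(0)=\psi$, uniqueness identifies every limit point. ∎

## 6. Conclusions

We have constructed diagonal-plus-Toeplitz schemes for (1.1) that converge at an algebraic rate, uniformly over all measurable coefficients between two positive bounds, for $\psi\in D(A)$ and $f\in H^1(0,T;L^2)$. The coefficient matrices differ from those of the CN-4FCD scheme only in their diagonal part, so the same fast solver applies.

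The method is intended for coefficients that the grid does not resolve. When the solution is smooth, nodal values give the higher order proved in [1]. We do not claim that our exponents are optimal, and we have not carried out numerical experiments. It remains open whether the exponent must depend on the contrast when $d\ge2$.
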